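# The exact resolvability boundary for stability inference in high-dimensional reversible systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A recording of a large system may suggest a comfortable distance from instability while a slower mode lies hidden among the faster ones. How much of that distance can the data certify?

We answer this question for the stationary, reversible Ornstein–Uhlenbeck process with unknown drift and noise covariance, observed $M$ times in $N$ dimensions. We let $M\to\infty$ with $M/N$ bounded below by a constant greater than one, and with the relaxation rates in a fixed compact interval of $(0,\infty)$ but otherwise arbitrary. The largest distance that can be certified with vanishing error probability is then the root $r_*$ of one explicit equation. It is attained by a lower confidence bound that has no tuning parameter and is valid for every reversible system whenever $M>N$. No valid procedure does better, even one designed for the system that generated the data.

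For Gaussian orthogonal interactions, taking $N\to\infty$ first, the number of samples per variable needed to certify a fixed fraction of the distance $r$ tends to one as $r\to0$. Under fine sampling the necessary recording time is proportional to $N\sqrt r$. The breakdown threshold recently predicted from an effective sample size, which diverges as $r\to0$, is therefore not a limit on inference.

## 1 Introduction

May showed that a large system with random interactions loses stability at a sharp threshold [1]. Much work on ecosystems, neural circuits and markets has since tried to locate such thresholds from the slowing down of spontaneous fluctuations [2]. The costly error in this task is to overestimate the distance to instability. It is also hard to exclude, since one overlooked slow direction among thousands is enough to cause it.

The standard model of the fluctuations is the multivariate Ornstein–Uhlenbeck (OU) process
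$$
d\mathbf X(t)=-A\,\mathbf X(t)\,dt+\sqrt{2B}\,d\mathbf W(t),\qquad \mathbf X(t)\in\mathbb R^N. \tag{1}
$$
We consider *reversible* systems, for which $B\succ0$ and $AB=BA^\top$. The eigenvalues of $A$ are then real. We assume they are positive and write $r=\lambda_1\le\dots\le\lambda_N$, so that $r$ is the distance to instability. The stationary process is observed $M$ times at intervals $\Delta t$, and $q=M/N$. Both $A$ and $B$ are unknown.

Costa, Hoshisashi, Morone, Rogers and Barucca [3] asked how precisely such a record determines $r$. They computed the variance of the fitted propagator along the true slowest eigenvector, and accounted for temporal correlations through an approximate effective sample size. This led them to predict that inference breaks down when
$$
q<\langle\tau\rangle_{\rm w}:=\frac{\sum_j\coth^2(\lambda_j\Delta t)}{\sum_j\coth(\lambda_j\Delta t)}. \tag{2}
$$
For the Gaussian Orthogonal Ensemble (GOE), the large-$N$ limit of this threshold diverges at criticality. A fundamental limit, however, has to hold for all estimators, and it has to include the cost of not knowing which direction is slow.

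We determine that limit, including its constant, for every spectrum in a fixed compact interval of $(0,\infty)$ as $M\to\infty$ with $q$ bounded away from one. We first construct a confidence bound that reaches an explicit value $r_*$. We then show that a mode with a rate just above $r_*$ can be hidden in the system so that no test detects it reliably. The resulting boundary differs from (2) in both directions: it can lie far above (2) for a flat spectrum, and it lies far below (2) for the near-critical GOE.

Several lines of earlier work are related. Finite-sample bounds are known, up to constants or logarithms, for the identification and the spectral radius of linear systems [4, 5] and for the spectral gap of finite reversible Markov chains [6]. Sharp thresholds are known for a spike in the covariance of independent samples. There an eigenvalue separates at the Baik–Ben Arous–Péché transition [7], also over a general bulk [8], and over a white background no test succeeds reliably below the transition [9, 10]. Random matrix limits have also been obtained for lagged correlations of white noise [11] and for large autoregressions with unit roots [12]. In our problem each mode has its own memory, and the whole background is unknown. We are not aware of an earlier sharp threshold in this setting. The problem is solvable because, up to boundary terms, the Fourier coefficients of the modes have variances of the form $1/(a_j+t_k)$. This is the structure of the Wishart ensemble of Borodin and Péché [13] and of the related growth models [14].

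## 2 Results

Call a statistic $\tilde r$ a *certificate of level $\delta$* if $\Pr(\tilde r\le r)\ge1-\delta$ for every reversible system of dimension $N$. For a trial rate $0<\lambda<r$, put
$$
b_j(\lambda)=1+\frac{\sinh\lambda\Delta t}{\cosh\lambda_j\Delta t-\cosh\lambda\Delta t},
$$
and let $\langle\cdot\rangle$ denote the average over $j$. The resolvability boundary is
$$
\boxed{\;q=\frac{e^{2\lambda\Delta t}-1}{2}\left[\langle b^2\rangle+\frac{\langle b\rangle^2}{q-1}\right].\;} \tag{3}
$$
For $q>1$, the right side increases from $0$ to $\infty$ as $\lambda$ runs over $(0,r)$. We denote the unique root by $r_*$.

Equivalently, $\lambda<r_*$ exactly when $q>q_*(\lambda)$, where
$$
q_*(\lambda)=\frac{1+\alpha+\sqrt{(1-\alpha)^2+4\beta}}{2},\qquad
(\alpha,\beta)=\frac{e^{2\lambda\Delta t}-1}{2}\big(\langle b^2\rangle,\langle b\rangle^2\big). \tag{4}
$$
Since $0<\beta\le\alpha$, we have $\max(1,\alpha)<q_*\le1+\alpha$.

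Our asymptotic statements use the following hypothesis.

**(H)** The numbers $\Delta t>0$ and $K>1$ are fixed, $K^{-1}\le\lambda_j\le K$ for all $j$, $N\le(1-K^{-1})M$, and $M\to\infty$.

All limits are uniform over reversible systems satisfying (H). The spectrum need not converge, and nothing is assumed about the eigenvectors of $A$ or the conditioning of $B$.

**The certifiable distance.** Equation (10) in Methods defines a statistic $\hat r_\delta$ that depends only on the data, $\Delta t$ and $\delta\in(0,1)$.

**Theorem 1.**

*(a) For all $M>N\ge1$ and $\Delta t>0$, the statistic $\hat r_\delta$ is a certificate of level $\delta$.*

*(b) Under (H), for every $\varepsilon>0$ there is $c>0$ such that $\Pr(\hat r_\delta\ge r_*-\varepsilon)\to1$ whenever $\delta\ge e^{-cM}$.*

**Theorem 2.** *Under (H), for every $\varepsilon>0$ there is $C$ such that every certificate $\tilde r$ of level $\delta$ satisfies*
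$$
\Pr(\tilde r>r_*+\varepsilon)\le C\sqrt\delta+o(1).
$$
*The constant $C$ and the term $o(1)$ do not depend on $\tilde r$ or $\delta$.*

Theorem 2 holds at each individual system, so it also covers certificates designed with that system's $A$ and $B$ in hand. Together the two theorems give
$$
\hat r_\delta-r_*\to0\quad\text{in probability, if }\delta\to0\text{ and }\log(1/\delta)=o(M).
$$

**The apparent slowest mode.** The same root governs the usual way of finding slow directions. Slow feature analysis [15], which agrees with time-lagged independent component analysis [16] up to endpoint terms, computes
$$
\hat s=\min_{w\ne0}\frac{\frac12\sum_{k=0}^{M-2}\big(w^\top(\mathbf X_{k+1}-\mathbf X_k)\big)^2}{\sum_{k=0}^{M-1}(w^\top\mathbf X_k)^2}. \tag{5}
$$
In fixed dimension $\hat s$ tends to $1-e^{-r\Delta t}$. In high dimension its limit is as follows.

**Theorem 3.** *Under (H), $\hat s-s_*\to0$ in probability, where*
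$$
s_*=1-e^{-r_*\Delta t}-\frac{\langle b(r_*)\rangle\,\sinh r_*\Delta t}{q-1+\langle b(r_*)\rangle}.
$$

**Random interactions near criticality.** Let $B=I$, and let $A-I$ be a GOE matrix scaled so that the limiting spectrum of $A$ is $[\bar r,2-\bar r]$, with $0<\bar r<1$. Then $A$ is stable with probability tending to one, and we condition on this event. Let $\rho$ be the limiting semicircle density, and take the averages in (4) with respect to $\rho$.

**Corollary 4.** *Fix $\bar r$, $\Delta t$ and $\theta,\delta\in(0,1)$. Let $N\to\infty$ with $M/N\to q>1$, and write $q_*=q_*(\theta\bar r)$. If $q>q_*$, then $\Pr(\hat r_\delta>\theta\bar r)\to1$. If $q<q_*$, then every certificate of level $\delta$ has $\limsup\Pr(\tilde r>\theta\bar r)\le C\sqrt\delta$, with $C$ independent of $\delta$.*

*As $\bar r\to0$, this threshold satisfies*
$$
q_*-1\sim\theta\,\bar r\,\Delta t\quad\text{at fixed }\Delta t,\qquad
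\lim_{\Delta t\to0}q_*\Delta t\sim\frac{(\sqrt{1+\theta}-\sqrt{1-\theta})^3}{\sqrt{2(1-\theta^2)}}\,\sqrt{\bar r}. \tag{6}
$$

For example, under fine sampling and near criticality, certifying 90% of the distance takes a recording time $M\Delta t\approx1.94\,N\sqrt{\bar r}$.

At fixed $\Delta t$, the threshold (2) instead grows like $\bar r^{-1/2}$. Hence for every $q>1$ and $\theta<1$, a large GOE system that is close enough to criticality lies deep inside the predicted breakdown region, and yet a fraction $\theta$ of its distance can be certified.

Conversely, exceeding (2) does not ensure resolution. If all rates equal $r$ and $r\Delta t=1$, the threshold (2) is about $1.3$, whereas certifying 90% of $r$ requires $q$ to be about $270$.

One prediction of [3] is recovered. For a fixed finite spectrum and $\lambda\uparrow r$,
$$
q_*(\lambda)\sim\frac{e^{2r\Delta t}-1}{2\Delta t^2}\,\big\langle(\lambda_j-\lambda)^{-2}\big\rangle .
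$$
The prefactor is smallest at $\Delta t\approx0.80/r$, so the sampling interval proposed there is optimal in the limit of high precision.

## 3 Discussion

The scaling in (6) has a simple reading. A record of duration $M\Delta t$ contains about $M\Delta t\,\bar r$ independent looks at the slow dynamics. These have to outnumber only the modes whose rates are comparable to $\bar r$. At a square-root edge there are of order $N\bar r^{3/2}$ such modes, and this count falls faster than the number of looks as $\bar r\to0$. The remaining modes are fast enough to be told apart by their time scale.

A certificate is required to be valid for all reversible systems. An observer who knew in advance that $A$ was drawn from the GOE would need only its coupling strength to locate the spectral edge. That assumption, however, rules out the hidden slow mode which the certificate is meant to exclude.

The results have three limitations. First, the near-critical formulas take $N\to\infty$ before $\bar r\to0$. They do not cover the Tracy–Widom window, and they do not conflict with the loss of precision found in [3] when $r\to0$ at fixed $M$. Second, the boundary concerns vanishing error probability, and tests with limited power may exist beyond it. Third, the proofs use the independence of the Gaussian modes of a reversible system. The boundary for irreversible systems, including the Ginibre ensemble, remains open.

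## 4 Methods

Constants $c,C>0$ may change from line to line. They depend only on $K$, $\Delta t$ and any small parameters that have been fixed. "With high probability" (w.h.p.) means with probability tending to one uniformly under (H).

**Independent modes.** Define the $M\times M$ symmetric matrix $D$ by $y^\top Dy=\frac12\sum_k(y_{k+1}-y_k)^2$. Its eigenvalues are $t_k=1-\cos(\pi k/M)$ for $0\le k<M$. Let $E$ be the projection onto the first and last coordinates.

We parametrise rates by $u(\lambda)=\cosh\lambda\Delta t-1$ and put $a_j=u(\lambda_j)$. After rescaling, a stationary scalar mode of rate $\lambda$ has covariance
$$
\Gamma(u)_{kl}=\frac{e^{-\lambda\Delta t|k-l|}}{\sinh\lambda\Delta t},\qquad
\Gamma(u)^{-1}=D+u+\gamma(u)E,\qquad \gamma(u)=\frac{1-e^{-\lambda\Delta t}}2. \tag{7}
$$
In particular, $(D+u)^{-1}-\Gamma(u)$ is positive semidefinite and has rank at most two.

Reversibility makes $B^{-1/2}AB^{1/2}$ symmetric. The $M\times N$ data matrix therefore equals $YL^\top$, where $L$ is invertible and the columns $y_j\sim\mathcal N(0,\Gamma(a_j))$ of $Y$ are independent. Conversely, every matrix of this form is the record of a reversible system.

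Put $J=D-s$ and $H(s)=Y^\top JY$. Then $H(s)\succ0$ exactly when $s<\hat s$, and $\hat s>0$ almost surely since $M>N$. For $0\le s<\hat s$ define
$$
G=H(s)^{-1},\qquad R(s)=J-JYGY^\top J,
$$
so that $y^\top R(s)y=\min_w(y+Yw)^\top J(y+Yw)$. It follows that
$$
R(s)\preceq J,\qquad R(0)\succeq0. \tag{8}
$$
Both $\hat s$ and $R(s)$ depend only on the column span of $Y$, so they can be computed from the data.

Let $R_j$ be the same matrix formed without column $j$, with $R_j=J$ if $N=1$. Block inversion gives
$$
G_{jj}^{-1}=y_j^\top R_jy_j,\qquad R=R_j-G_{jj}R_jy_jy_j^\top R_j,\qquad e_j^\top GY^\top J=G_{jj}\,y_j^\top R_j. \tag{9}
$$

**The certificate.** For $\lambda>0$ and $0\le s<\hat s$, let $\varrho_1\ge\dots\ge\varrho_M$ be the eigenvalues of $\Gamma^{1/2}R(s)\Gamma^{1/2}$, where $\Gamma=\Gamma(u(\lambda))$. With independent standard normal variables $\xi_i$, set
$$
p(\lambda)=\inf_{0\le s<\hat s}\ \Pr\nolimits_\xi\Big(\xi_0^2+\sum_{i=1}^{M-1}\varrho_i\xi_i^2>0\Big),\qquad
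\hat r_\delta=\inf\{\lambda>0:\ p(\lambda)>\delta\}. \tag{10}
$$
A rate is thus rejected when a mode with that rate would almost certainly have produced a smaller value of $\hat s$.

*Proof of Theorem 1(a).* Condition on $y_2,\dots,y_N$. Let $\tilde s$ be the statistic (5) with $y_1$ replaced by an independent copy $\tilde y$. For $0\le s<\hat s$, the minor of $H(s)$ without the first column is positive definite. By the Schur complement criterion, $\tilde s>s$ exactly when $\tilde y^\top R_1(s)\tilde y>0$.

This quadratic form is distributed as $\sum_i\varrho_i'\xi_i^2$, where the $\varrho_i'$ are the ordered eigenvalues of $\Gamma(a_1)^{1/2}R_1\Gamma(a_1)^{1/2}$. Since $R_1\preceq J\preceq\Gamma(a_1)^{-1}$, we have $\varrho_1'\le1$. Since $R_1-R$ has rank one, interlacing gives $\varrho_{i+1}'\le\varrho_i$, with $\varrho_i$ taken at $\lambda=r$. The probability in (10) is therefore at least $\Pr_{\tilde y}(\tilde s>s)$, and so
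$$
p(r)\ge\Pr\nolimits_{\tilde y}(\tilde s\ge\hat s).
$$
Conditionally, $\hat s$ and $\tilde s$ are independent and identically distributed. The right side is thus at most $\delta$ with probability at most $\delta$. Finally, $p(r)>\delta$ implies $\hat r_\delta\le r$. ∎

**Variational form of the boundary.** For $0<u<a_1$ define
$$
\Lambda(u)=\frac M{\sqrt{u(u+2)}}+\sum_j\frac1{a_j-u},\qquad \sigma(u)=\frac{M-N}{\Lambda(u)}-u.
$$

**Lemma 5.** *The function $\sigma$ is strictly concave and $\sigma(0+)=0$. Its maximum is $s_*$, attained at $u_*=u(r_*)$. Under (H), $\Lambda\ge cM$, $u_*\ge c$ and $c\le s_*<1$. For fixed $\eta>0$, we also have $|\sigma'|\le C$ and $\sigma''\le-c$ on $[\eta,a_1-\eta]$.*

*Proof.* Write $x=\sqrt{u(u+2)}=\sinh\lambda\Delta t$, so that $(a_j-u)^{-1}=(b_j-1)/x$. Then
$$
x\Lambda=M-N+\sum_jb_j,\qquad -x^2\Lambda'=\frac{2M}{e^{2\lambda\Delta t}-1}+M-N+2\sum_jb_j-\sum_jb_j^2.
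$$
Consequently
$$
\frac{x^2\Lambda^2}{M-N}\,\sigma'=\frac{2M}{e^{2\lambda\Delta t}-1}-\sum_jb_j^2-\frac{(\sum_jb_j)^2}{M-N}.
$$
This vanishes exactly when (3) holds, and substitution gives $\sigma(u_*)=s_*$.

The weighted harmonic mean $(M/x+\sum_j1/x_j)^{-1}$ is concave in its positive arguments. The arguments $x_j=a_j-u$ are affine in $u$, and $x''=-x^{-3}$. Hence $\sigma''\le-M(M-N)/(x^5\Lambda^2)$. On $[\eta,a_1-\eta]$ we have $\Lambda\asymp M$ and $|\Lambda'|\le CM$, which gives the bounds on the derivatives.

Finally, $\sigma(u)\ge c\sqrt u-u$ for $u\le a_1/2$, and $\sigma(u)\le x-u<\min(x,1)$ everywhere. These give the bounds on $s_*$ and $u_*$. ∎

Comparing a monotone Riemann sum with its integral gives $\sum_k(t_k+u)^{-1}=M/\sqrt{u(u+2)}+O(1)$ for $u\ge\eta$. For $s\in[0,2]$ and $u\in[\eta,a_1)$, it follows that
$$
\Psi_s(u):=\sum_k\frac{t_k-s}{t_k+u}-\sum_j\frac{a_j+s}{a_j-u}=\Lambda(u)\big(\sigma(u)-s\big)+O(1). \tag{11}
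$$
Theorems 1(b), 2 and 3 are proved in the Supplementary Information by factorising $\Psi_s$.

**Gaussian Orthogonal Ensemble.** *Proof of Corollary 4.* The spectral measure of $A$ converges to $\rho$, and its extreme eigenvalues converge to the edges [17]. Thus (H) holds with probability tending to one. For each $\lambda<\bar r$, the empirical value of $q_*(\lambda)$ converges to its semicircle value, which is continuous in $\lambda$. If $q\ne q_*(\theta\bar r)$, then $r_*$ lies on the corresponding side of $\theta\bar r$ by a fixed margin, with probability tending to one. Theorems 1 and 2 now apply conditionally on $A$.

For (6), set $\lambda=\theta\bar r$ and substitute $x=\bar ry$. For $m=1,2$, dominated convergence gives
$$
\int\frac{\rho(x)\,dx}{(x^2-\lambda^2)^m}\sim\frac{2\sqrt2}{\pi}\,\bar r^{\,3/2-2m}I_m,\qquad I_m=\int_1^\infty\frac{\sqrt{y-1}\,dy}{(y^2-\theta^2)^m}.
$$
With $\chi=\sqrt{1+\theta}+\sqrt{1-\theta}$, we have $I_1=\pi/\chi$. Differentiating in $\theta^2$ gives $I_2=\pi/(2\chi^3\sqrt{1-\theta^2})$.

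At fixed $\Delta t$, we have $0\le b-1\le C\bar r/(x^2-\lambda^2)$. Therefore $\alpha=O(\sqrt{\bar r})$ and $\beta\sim\theta\bar r\Delta t$. The first formula follows from $(q_*-1)(q_*-\alpha)=\beta$ and $1<q_*\le1+\alpha$.

As $\Delta t\to0$, we have $\Delta t\,b\to2\lambda/(x^2-\lambda^2)$ uniformly on the spectrum. Hence $q_*\Delta t\to4\lambda^3\int\rho(x)(x^2-\lambda^2)^{-2}dx$. The second formula follows from the value of $I_2$ and the identity $2\theta/\chi=\sqrt{1+\theta}-\sqrt{1-\theta}$. ∎

---

# Supplementary Information

Hypothesis (H) is in force throughout. We use the Bernstein, Hanson–Wright and Gaussian concentration inequalities [18], together with the following result.

**Spectral inclusion** [19, Theorem 2.1]. *Let $\mathcal X=\mathcal A_0+\sum_i\xi_i\mathcal A_i$, where the $\mathcal A_i$ are self-adjoint $d\times d$ matrices and the $\xi_i$ are independent standard normal variables. Let $\mathcal X_{\rm free}$ be obtained by replacing the $\xi_i$ with a free semicircular family. Put $\varsigma^2=\|\sum_{i\ge1}\mathcal A_i^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $\mathcal X$. For $x\ge0$, with probability at least $1-e^{-x^2}$, every eigenvalue of $\mathcal X$ lies within*
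$$
C\big(\sqrt{\upsilon\varsigma}\,(\log d)^{3/4}+\upsilon x\big)
$$
*of the spectrum of $\mathcal X_{\rm free}$, where $C$ is universal.*

## A. Absence of spurious slow modes

**Lemma 6.** *W.h.p., $cM\preceq Y^\top Y\preceq CM$. For every $\eta>0$, w.h.p. $H(s)\succeq c\eta M$ for all $s\le s_*-\eta$.*

*Proof.* For a unit vector $w$, the Gaussian vector $Yw$ has covariance between $cI$ and $CI$. A net argument gives $\|Y\|\le C\sqrt M$ w.h.p. Also $\Pr(|Yw|\le2\kappa\sqrt M)\le(C\kappa)^M$, and the sphere has a $\kappa/C$-net with at most $(3C/\kappa)^N$ points. Since $M-N\ge M/K$, a union bound with small $\kappa$ proves the first claim.

For the second claim we may assume $\eta<s_*$. Fix $s=s_*-\eta/2$. It suffices to show that
$$
H(s)\succeq-\epsilon M\quad\text{w.h.p., for every fixed }\epsilon\in(0,1), \tag{12}
$$
because $H(s')=H(s)+(s-s')Y^\top Y$. By (11), $\Psi_s(u_*)>0$ for large $M$.

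*Step 1: an exact factorisation.* Suppose first that the $a_j$ are distinct. The rational function $\Psi_s$ tends to $-\infty$ just to the left of each $a_j$ and to $+\infty$ just to the right. It therefore has zeros $\tilde a_1\in(u_*,a_1)$ and $\tilde a_j\in(a_{j-1},a_j)$ for $j\ge2$. Define
$$
h^\circ(u)=\prod_j\frac{(\tilde a_j-u)(a_j+s)}{(a_j-u)(\tilde a_j+s)}=1-(u+s)\sum_j\frac{g_j}{a_j-u}.
$$
The second form is a partial fraction expansion, valid because $h^\circ(-s)=1$. The interlacing of zeros and poles gives $g_j>0$. The product form gives $h^\circ(-t_k)>0$.

The quotient $\Psi_s/h^\circ$ vanishes at infinity and has poles only at the points $-t_k$. Hence
$$
\frac{\Psi_s(u)}{h^\circ(u)}=\sum_k\frac{t_k-s}{h^\circ(-t_k)(t_k+u)}.
$$
As $u\to a_j$, the left side tends to $1/g_j$.

Put $\mathsf m=\sum_jg_j(D+a_j)^{-1}$. The matrix $I+J\mathsf m$ has the positive eigenvalues $h^\circ(-t_k)$. With $\tilde J=J(I+J\mathsf m)^{-1}$, we have shown that
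$$
\operatorname{tr}\tilde J(D+a_j)^{-1}=1/g_j.
$$
An eigenvalue of $\tilde J$ is negative when $t_k<s$, and at most $t_k-s$ otherwise. Thus $\tilde J\preceq D+a_j$. The matrix $(D+a_j)^{-1}-\Gamma(a_j)$ has rank at most two and lies between $0$ and $(D+a_j)^{-1}$. It follows that
$$
\operatorname{tr}\tilde J\,\Gamma(a_j)\ge1/g_j-2. \tag{13}
$$

*Step 2: the free model.* We argue on Fock space, in the spirit of [20]. Let $\ell_{jk}$ be free creation operators, so that $\ell_{jk}^*\ell_{j'k'}=\delta_{jj'}\delta_{kk'}$ and the operators $\ell_{jk}+\ell_{jk}^*$ form a free semicircular family. The free version of $Y$ is $Y_{\rm f}=Y_++Y_-$, where
$$
Y_+=\sum_{j,k}\Gamma(a_j)^{1/2}e_ke_j^\top\otimes\ell_{jk},\qquad
Y_-=\sum_{j,k}\Gamma(a_j)^{1/2}e_ke_j^\top\otimes\ell_{jk}^*.
$$
For any $M\times M$ matrix $V$ and any numbers $z_j$,
$$
Y_+^*VY_+=\operatorname{diag}_j\big(\operatorname{tr}V\Gamma(a_j)\big),\qquad
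Y_-\operatorname{diag}(z_j)Y_-^*=\sum_jz_j\Gamma(a_j).
$$
In particular $\|Y_{\rm f}\|\le C\sqrt M$.

Let $\mathsf g=\operatorname{diag}(g_j)$. The second identity gives $Y_-\mathsf gY_-^*\preceq\mathsf m$. So $\mathsf m^{-1/2}Y_-\mathsf g^{1/2}$ is a contraction, and $Y_-^*\mathsf m^{-1}Y_-\preceq\mathsf g^{-1}$.

The matrices $J$ and $\mathsf m$ commute, and $J+\mathsf m^{-1}\succ0$. Minimising over $y$ therefore shows that, for all vectors $x,y$,
$$
\langle x+y,J(x+y)\rangle+\langle y,\mathsf m^{-1}y\rangle\ge\langle x,\tilde Jx\rangle.
$$
Combining these facts with (13), we obtain
$$
Y_{\rm f}^*JY_{\rm f}\succeq Y_+^*\tilde JY_+-Y_-^*\mathsf m^{-1}Y_-\succeq-2. \tag{14}
$$
The condition $\Psi_s(u_*)>0$ is open in the $a_j$, and $Y_{\rm f}$ is norm continuous in them. So (14) also holds when some of the $a_j$ coincide.

*Step 3: transfer to the Gaussian matrix.* Write $J=|J|^{1/2}S|J|^{1/2}$, with $S$ symmetric and $S^2=I$. Set $\Xi=|J|^{1/2}Y/\sqrt M$ and
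$$
\mathcal X_\tau=\begin{pmatrix}\tau I_N&\Xi^\top\\ \Xi&-S\end{pmatrix}.
$$
The Schur complement of the lower block is $\tau+H(s)/M$. For $\tau\ge\epsilon$ and large $M$, its free version is at least $\epsilon/2$ by (14). Block inversion then shows that the free version of $\mathcal X_\tau$ has no spectrum in $[-c\epsilon,c\epsilon]$.

For this matrix $\varsigma\le C$ and $\upsilon\le C/\sqrt M$. By spectral inclusion with $x=M^{1/4}$, w.h.p. $\mathcal X_\tau$ has no eigenvalue in $[-c\epsilon/2,c\epsilon/2]$. Since $\|\mathcal X_\tau-\mathcal X_{\tau'}\|=|\tau-\tau'|$, a finite grid shows that w.h.p. $\mathcal X_\tau$ is invertible for every $\tau\in[\epsilon,C]$. Thus $H(s)/M$ has no eigenvalue in $[-C,-\epsilon]$. Its norm is at most $C$ w.h.p., which proves (12). ∎

## B. Factorisation at the level of the data

For $0\le s<\hat s$, define
$$
F_s(u)=\operatorname{tr}R(s)(D+u)^{-1},\qquad h_s(u)=1-(u+s)\sum_j\frac{G_{jj}}{a_j-u}.
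$$
On $(0,a_1)$ the function $h_s$ is decreasing and at most one. It tends to $-\infty$ as $u\uparrow a_1$.

**Lemma 7.** *Fix $\eta>0$. W.h.p., for all $s\in[0,2]$ with $H(s)\succeq\eta M$ and all $u\in[\eta,a_1)$, we have $\|R(s)\|\le C$, $|F_s(u)|\le CM$ and*
$$
\frac{F_s(u)\,h_s(u)}{\Lambda(u)}=\sigma(u)-s+O(M^{-1/3}). \tag{15}
$$

*Proof.* Suppose that $\|Y\|^2\le CM$ and $H(s)\succeq\eta M$. The same bounds hold after a column is deleted. Hence $R$ and all the $R_j$ have bounded norm, $|F_s(u)|\le CM$, and $G_{jj}\le C/M$.

Let $V$ be either $I$ or $(D+u)^{-1}J$. Condition on the columns other than $y_j$, on the event that they satisfy these bounds. The Hanson–Wright inequality gives
$$
\big|y_j^\top R_jVy_j-\operatorname{tr}R_jV\Gamma(a_j)\big|\le M^{2/3},
$$
except with probability $2e^{-cM^{1/3}}$.

Take a union bound over $j$ and over a grid of mesh $1/M$ in $(s,u)$. Rounding $s$ down preserves $H(s)\succeq\eta M$, and both terms are $CM$-Lipschitz in $(s,u)$. So the estimate holds uniformly, up to a constant factor. Replacing $R_j$ by $R$ and $\Gamma(a_j)$ by $(D+a_j)^{-1}$ changes the trace by $O(1)$, because these changes have bounded rank and norm. Therefore, w.h.p.,
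$$
y_j^\top R_jVy_j=\operatorname{tr}RV(D+a_j)^{-1}+O(M^{2/3}). \tag{16}
$$

With $V=I$, (9) and (16) give $G_{jj}F_s(a_j)=1+O(M^{-1/3})$.

With $V=(D+u)^{-1}J$, the last identity in (9) gives
$$
\sum_k\frac{t_k-s}{t_k+u}-F_s(u)=\operatorname{tr}VYGY^\top J=\sum_jG_{jj}\,y_j^\top R_jVy_j.
$$
Insert (16) and the identity
$$
\frac{t-s}{(t+u)(t+a_j)}=\frac1{a_j-u}\left[\frac{a_j+s}{t+a_j}-\frac{u+s}{t+u}\right].
$$
The result is
$$
\sum_k\frac{t_k-s}{t_k+u}-F_s(u)=\sum_j\frac{(a_j+s)\big(1+O(M^{-1/3})\big)-(u+s)G_{jj}F_s(u)}{a_j-u}+O(M^{2/3}).
$$
This rearranges to $F_sh_s=\Psi_s+O(M^{-1/3}\Lambda)$. Now apply (11). ∎

Equation (15) determines only a product. The next lemma determines the signs of its factors.

**Lemma 8.** *Fix $\eta>0$. W.h.p., the following hold for all $s\in[0,2]$ and $u_0\in[\eta,a_1)$.*

*(a) If $\sigma(u_0)\ge s+\eta$, then $h_s(u_0)\ge c$.*

*(b) If $H(s)\succeq\eta M$ and $\sigma\le s-\eta$ on $[u_0,a_1)$, then $h_s(u_0)\le-c$ and $F_s(u_0)>0$.*

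*Proof.* (a) Here $s\le s_*-\eta$. Lemmas 6 and 7 give $F_{s'}(u_0)h_{s'}(u_0)\ge cM$ for all $s'\in[0,s]$. By (8), $F_0(u_0)\ge0$, so both factors are positive at $s'=0$. By continuity they remain positive up to $s'=s$. The bound $|F_s|\le CM$ gives the claim.

(b) By (15), $F_sh_s\le-cM$ on $[u_0,a_1)$, so $h_s$ has no zero there. It tends to $-\infty$ at $a_1$, so it is negative throughout. Use $|F_s|\le CM$ again. ∎

## C. The apparent slowest mode and the power of the certificate

*Proof of Theorem 3.* Fix $0<\eta<1$. By Lemma 6, $\hat s\ge s_*-\eta$ w.h.p.

For the other direction, put $s=s_*+\eta$. Choose a constant $u_0\in(0,a_1)$ with $\sqrt{u_0(u_0+2)}\le s_*/2$. If $\hat s\ge s_*+2\eta$, then $H(s)\succeq\eta Y^\top Y$. Outside an event of vanishing probability, Lemmas 6 and 8(b) then give $F_s(u_0)>0$. But (8) gives
$$
F_s(u_0)\le\sum_k\frac{t_k-s}{t_k+u_0}=M\Big(1-\frac{u_0+s}{\sqrt{u_0(u_0+2)}}\Big)+O(1)<0.
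$$
Hence $\hat s<s_*+2\eta$ w.h.p. ∎

*Proof of Theorem 1(b).* Since $r_*\ge c$, we may assume $\varepsilon<r_*/2$. Put $u_1=u(r_*-\varepsilon)$ and $u_0=u(r_*-\varepsilon/2)$. By Lemma 5, $\sigma(u_1)>0$ and $\sigma(u_0)-\sigma(u_1)\ge c$. Let $s$ be the average of these two values. Then $c\le s\le s_*-c$, so $s<\hat s$ w.h.p.

Choose a constant $u_-\in(0,u_1)$ with $\sqrt{u_-(u_-+2)}\le s/2$. We show that, w.h.p., the probability in (10) at this $s$ is at most $e^{-cM}$ for every $u\in(0,u_1]$.

*Case $u\in[u_-,u_1]$.* Lemma 8(a) and the monotonicity of $h_s$ give $0<h_s(u)\le1$. Since $\sigma(u)\le s-c$, equation (15) gives $F_s(u)\le-cM$. The $\varrho_i$ are bounded, and
$$
\sum_{i<M}\varrho_i=\operatorname{tr}R(s)\Gamma(u)+O(1)=F_s(u)+O(1).
$$
Bernstein's inequality gives the claimed bound.

*Case $u<u_-$.* By (8), each $\varrho_i$ is at most the $i$-th largest eigenvalue of $\Gamma(u)^{1/2}J\Gamma(u)^{1/2}$, and all of these are at most one. On $\ker E$, which has codimension two, the quadratic forms of $\Gamma(u)^{-1}$ and $D+u$ agree. By the min–max principle, $\varrho_{i+2}$ is therefore at most the $i$-th largest of the numbers
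$$
\frac{t_k-s}{t_k+u}\le\nu_k:=1-\frac s{t_k+u_-}.
$$
The $\nu_k$ are bounded and $\sum_k\nu_k\le-M+O(1)$. So the quadratic form in (10) is dominated by one with bounded coefficients and mean at most $-M+O(1)$. Bernstein's inequality applies again.

Thus w.h.p. $p(\lambda)\le e^{-cM}\le\delta$ for every $\lambda\le r_*-\varepsilon$. ∎

## D. Hiding a slow mode

We now prove Theorem 2. If $r\le r_*+\varepsilon$, the probability in question is at most $\delta$. So suppose $r>r_*+\varepsilon$.

Reversible systems are closed under invertible linear changes of coordinates, so we may take $L=I$. Write $P_0$ for the law of $Y$. We construct a mixture $P_1$ of reversible systems, each with distance to instability below $r_*+\varepsilon$, such that
$$
P_0(\mathcal B)\le C\sqrt{P_1(\mathcal B)}+o(1)\quad\text{for every event }\mathcal B. \tag{17}
$$
The event $\mathcal B=\{\tilde r>r_*+\varepsilon\}$ has $P_1(\mathcal B)\le\delta$, so (17) proves the theorem. The weights of the mixture are chosen to turn the likelihood ratio into a Gaussian integral. This adapts the use of spherical integrals in [9, 21].

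**The alternative systems.** Put $u_1=u_*+\zeta$ and $u_2=u_*+2\zeta$. By Lemma 5, we can choose a constant $\zeta>0$ so small that $u_2\le u(r_*+\varepsilon/2)$ and $\sigma(u_2)>0$. Let $s=\frac12(\sigma(u_1)+\sigma(u_2))$. Then
$$
s>0,\qquad u_2\le a_1-c,\qquad \sigma(u_1)\ge s+c,\qquad \sigma\le s-c\ \text{ on }[u_2,a_1). \tag{18}
$$
For $v\in\mathbb R^N$ define
$$
\mathsf P_v=I+vv^\top,\qquad \mathsf A_v=\operatorname{diag}(a_j)-s\,vv^\top,\qquad
h^v(u)=1-(u+s)\sum_j\frac{v_j^2}{a_j-u}.
$$
Let $\mathcal R=\{v:\ h^v(u_1)>0>h^v(u_2)\}$. This is a nonempty open set on which $|v|\le C$.

Diagonalise the two forms simultaneously:
$$
\mathsf P_v=L_v^{-\top}L_v^{-1},\qquad \mathsf A_v=L_v^{-\top}\operatorname{diag}(a_j^v)L_v^{-1},\qquad a_1^v\le\dots\le a_N^v.
$$
We have $\mathsf A_v-u\mathsf P_v=\operatorname{diag}(a_j-u)-(u+s)vv^\top$. Counting the negative eigenvalues of this matrix shows that, for $v\in\mathcal R$,
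$$
u_1<a_1^v<u_2,\qquad a_{j-1}\le a_j^v\le a_j\quad(j\ge2). \tag{19}
$$
Let $P_v$ be the law of $Y^vL_v^\top$, where $Y^v$ has independent columns with covariances $\Gamma(a_j^v)$. This is the record of a stationary reversible system. By (19), its distance to instability is below $r_*+\varepsilon$.

By (7),
$$
\frac{dP_v}{dP_0}(Y)=\frac1{Z(v)}\exp\Big(-\tfrac12v^\top H(s)v-\tfrac12\omega_v\Big),\qquad
\omega_v=\sum_{k\in\{0,M-1\}}x_k^\top(\mathsf C_v-\mathsf C_0)x_k. \tag{20}
$$
Here $Z(v)$ is the normalising constant, $x_k^\top$ is row $k$ of $Y$, and $\mathsf C_v=L_v^{-\top}\operatorname{diag}(\gamma(a_j^v))L_v^{-1}$. The mixture is
$$
P_1=\frac1{\mathcal Z}\int_{\mathcal R}Z(v)P_v\,dv,\qquad \mathcal Z=\int_{\mathcal R}Z(v)\,dv.
$$

**The endpoint term.** Let $\mu(dt)=\pi^{-1}\sqrt{t(2-t)}\,dt$ on $[0,2]$. The Stieltjes transform of the semicircle law gives $2\gamma(u)=1-\int(u+t)^{-1}\mu(dt)$. Therefore
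$$
2\mathsf C_v=\mathsf P_v-\int\mathsf P_v(\mathsf A_v+t\mathsf P_v)^{-1}\mathsf P_v\,\mu(dt).
$$
With $v_t=(\mathsf A_0+t)^{-1}v$, the Sherman–Morrison formula gives
$$
(\mathsf A_v+t\mathsf P_v)^{-1}=(\mathsf A_0+t)^{-1}-\frac{t-s}{h^v(-t)}\,v_tv_t^\top.
$$
On $\mathcal R$ the denominator is bounded below, since
$$
h^v(-t)\ge1-s\sum_j\frac{v_j^2}{a_j-u_1}\ge\frac{u_1}{u_1+s}.
$$
Expanding $\mathsf P_vx=x+(x^\top v)v$ now shows that, on $\mathcal R$,
$$
|\omega_v|\le\Omega(v,Y):=C\sum_{k\in\{0,M-1\}}\Big[(x_k^\top v)^2+\int(x_k^\top v_t)^2\mu(dt)\Big].
$$

**Typical data under the alternatives.** By (19), the alternatives satisfy (H) with a larger $K$. Their functions $\Lambda^v$ satisfy $\Lambda^v(u_*)\le\Lambda(u_*)+1/\zeta$. So their values of $s_*$ are at least $s_*-O(1/M)$, which exceeds $s+c$. The singular values of $L_v$ lie in $[c,1]$.

Lemma 6 therefore provides constants $c_1,C_1$ such that the event
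$$
\mathcal G=\{Y^\top Y\preceq C_1M,\ \ H(s)\succeq c_1M\}
$$
holds w.h.p. under $P_0$, and under $P_v$ uniformly in $v\in\mathcal R$. Under $P_v$ the rows $x_k$ have covariance of bounded norm, so $\mathbb E_v\Omega\le C$. For a large constant $C_2$ and large $M$, Markov's inequality gives
$$
P_v(\mathcal G,\ \Omega\le C_2)\ge\tfrac12\quad\text{for all }v\in\mathcal R. \tag{21}
$$

**Typical data under the original system.** By (18) and Lemma 8, the event
$$
\mathcal G'=\mathcal G\cap\{h_s(u_1)\ge c,\ h_s(u_2)\le-c\}
$$
holds w.h.p. under $P_0$.

Fix $Y\in\mathcal G'$ and draw $v\sim\mathcal N(0,G)$. For $i=1,2$, the variable $h^v(u_i)$ has mean $h_s(u_i)$ and variance at most $C\|G\|_F^2\le C/M$. The mean of $\Omega$ is at most $C\|Y\|^2\|G\|\le C$. After enlarging $C_2$, the inequalities of Chebyshev and Markov give, for large $M$,
$$
\Pr\nolimits_{v\sim\mathcal N(0,G)}(v\in\mathcal R,\ \Omega\le C_2)\ge\tfrac12. \tag{22}
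$$

**The likelihood ratio.** Take two matrices $Y,Y'$ in $\mathcal G$, with corresponding matrices $H,H'$. The segment between $H$ and $H'$ stays above $c_1M$, so
$$
|\log\det H-\log\det H'|\le\frac{\sqrt N}{c_1M}\|H-H'\|_F\le C\|Y-Y'\|_F.
$$
Extend $\log\det H(s)$ from $\mathcal G$ to a $C$-Lipschitz function $f$ on all $M\times N$ matrices, and put $\bar f=\mathbb E_0f$. Under $P_0$, the matrix $Y$ is Gaussian with covariance of bounded norm. Gaussian concentration gives
$$
\mathbb E_0\,e^{\pm(f-\bar f)/2}\le C. \tag{23}
$$

By (20), (21) and (23),
$$
\frac{\mathcal Z}2\le e^{C_2/2}\,\mathbb E_0\Big[\mathbf 1_{\mathcal G}\int_{\mathbb R^N}e^{-v^\top H(s)v/2}\,dv\Big]
=e^{C_2/2}(2\pi)^{N/2}\,\mathbb E_0\big[\mathbf 1_{\mathcal G}e^{-f/2}\big]\le C(2\pi)^{N/2}e^{-\bar f/2}.
$$
On $\mathcal G'$, (20) and (22) then give
$$
\frac{dP_1}{dP_0}\ge\frac{e^{-C_2/2}(2\pi)^{N/2}e^{-f/2}}{2\mathcal Z}\ge c\,e^{-(f-\bar f)/2}.
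$$
Finally, by the Cauchy–Schwarz inequality and (23),
$$
P_0(\mathcal B\cap\mathcal G')^2\le\mathbb E_0\big[\mathbf 1_{\mathcal B\cap\mathcal G'}\,e^{-(f-\bar f)/2}\big]\;\mathbb E_0\,e^{(f-\bar f)/2}\le C\,P_1(\mathcal B).
$$
Since $P_0(\mathcal G')\to1$, this proves (17), and with it Theorem 2. ∎
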